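# THE TRAVELING SALESMAN PROBLEM ON A RANDOM SYMMETRIC SHORTEST DISTANCE MATRIX: THE LIMITING TOUR LENGTH AND THE GAP OF THE N-PATH AND 1-TREE BOUNDS

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

## ABSTRACT

Give the edges of the complete graph on $n$ vertices independent lengths, exponential with mean one or uniform on $[0,1]$, and form the matrix of shortest distances. We prove that the length of an optimal tour for this matrix converges in mean to a constant. The constant is expressed through a distributional equation in two variables. This equation has a solution with finite second moments, and every such solution gives the same value.

We then show that, with probability tending to one, the Held-Karp bound falls short of the optimum by a constant factor. The same factor remains when it is combined with the n-path bound with all cycles up to any fixed length eliminated. A branch and bound algorithm which branches on edges and fathoms only by these bounds needs $2^{\Omega(n)}$ subproblems.

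## INTRODUCTION

Lower bounds for the traveling salesman problem (TSP) are commonly compared on random problems. Houck, Picard, Queyranne and Vemuganti [11] introduced the n-path bound and tested it against the 1-tree bound of Held and Karp [10]. They used both random cost matrices and the shortest distance matrices derived from them. For symmetric problems the two kinds of data behaved differently. On the original matrices, n-paths without oscillations and 1-trees gave the same average bound, and the 1-tree method produced a tour in 14 of 20 problems. On the shortest distance matrices the averages separated, and that count fell to 2 of 20.

Independent costs are now well understood. In the asymmetric case the assignment bound is asymptotically exact [13] and its limit is known [2]. In the symmetric case Frieze [8] showed that the 2-factor bound is asymptotically exact. Wästlund [18] showed the same for its linear relaxation and confirmed the limit $2.0415\ldots$ predicted by Krauth and Mézard [16]. In particular the Held-Karp bound is asymptotically exact.

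Less is known for shortest distance matrices, whose probabilistic analysis was proposed by Karp and Steele [14]. Dyer and Frieze [6] proved that patching is asymptotically optimal in the directed case. In the symmetric case Bringmann, Engels, Manthey and Rao [5] showed that the optimum is of constant order and that several heuristics have bounded expected ratio; see also [15]. We know of no published formula for the limit in this case, or analysis of the Held-Karp bound. The difficulty is that a tour becomes a closed walk which may enter a branch of the graph and come back. Degree constraints give way to parity and connectivity constraints, and short subtours are no longer rare.

In section 2 we state a distributional equation, define a number $\tau$ from it, and prove that the equation has a solution. Section 3 describes a relaxation of the TSP and its relation to matching. In section 4 a solution of the equation is used to solve this relaxation on an infinite random tree. Section 5 proves that $\tau$ is the limiting tour length (Theorem 3). Section 6 shows that the 1-tree bound and the n-path bound with cycles of bounded length eliminated stay away from $\tau$, even when combined (Theorem 4). Section 7 gives the exponential lower bound for branching on edges (Theorem 5). These sections treat exponential lengths, and section 8 transfers the results to uniform lengths.

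The plan of sections 4 and 5 is that of Aldous [1,2] for the assignment problem, and the construction in section 3 is in the manner of Tutte [17]. Frieze and Pegden [9] used a recurring local configuration to obtain a Held-Karp gap and a branch and bound lower bound for random Euclidean points. Sections 6 and 7 follow that idea, using the familiar half-integral triangles.

## 2. RANDOM SHORTEST DISTANCE MATRICES AND A RECURSIVE EQUATION

It is convenient to multiply all lengths by $n$. Thus each edge $e$ of $K_n$ has an independent exponential length $w_e$ of mean $n$. Let $d_{ij}$ be the shortest distances and $L_n$ the length of an optimal tour for $d$. Call a multigraph on all $n$ vertices *Eulerian* if it is connected and has even degrees. Then $L_n$ is the least $w$-length of an Eulerian multigraph. We write "whp" for "with probability tending to one", and $x^+=\max(x,0)$.

Let $\mu$ be a probability law on $[0,\infty)\times\mathbb R$ with finite second moments. Let $w_1<w_2<\cdots$ be a Poisson process of rate one on $(0,\infty)$. Let $(a_i,b_i)$ be pairs with law $\mu$, independent of each other and of this process. Put

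$$s_i=w_i+b_i-\min(a_i,2w_i),\qquad t_i=\max(a_i,2w_i).\tag{2.1}$$

For any pair we write $m=a+|b|$. Since $s_i\ge w_i-m_i$, the expected number $S(x)$ of indices with $s_i\le x$ is finite. The $s_i$ form a Poisson process with absolutely continuous intensity. Let $s'\le s''$ be the two smallest $s_i$ and let $N$ be the number of negative ones. Define

$$a=\Big(\min\big(s'+s'',\ \min_i t_i\big)\Big)^+,\qquad b=(-1)^N\min_i|s_i|.\tag{2.2}$$

Let $\Phi(\mu)$ be the law of this pair. We call $\mu$ a *solution* if it has finite second moments and $\Phi(\mu)=\mu$.

For independent pairs $(a,b)$ and $(\tilde a,\tilde b)$ with law $\mu$, put $A=\max(a,\tilde a)$ and $P=a+\tilde a-b-\tilde b$. Define

$$\tau(\mu)=\frac14\,E\Big[\max(P,\,A/2)^2+\big(\min(A-P,\,A/2)^+\big)^2\Big].\tag{2.3}$$

**Theorem 1.** There is a solution.

Proof: First, $\Phi$ is weakly continuous on any set of laws with bounded second moments. The expected number of indices with $w_i>\lambda$ and $s_i\le\lambda/2$ is at most $E(m-\lambda/2)^+$. Hence, with probability tending to one uniformly as $\lambda\to\infty$, there is no such index, and also $w_2\le\lambda$ and $|s_1|,|s_2|\le\lambda/2$. On this event the indices with $w_i>\lambda$ do not affect (2.2). Continuity follows because (2.2) is a continuous function of finitely many triples $(w_i,a_i,b_i)$.

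For an integer $M\ge2$, follow $\Phi$ by projection onto the box $[0,M]\times[-M,M]$. By the Schauder-Tychonoff theorem the resulting map has a fixed point $\mu_M$. We bound its tails independently of $M$.

Suppose that $S(1)<0.001$ for $\mu_M$, and let $\pi=\Pr(a<1.8)$. Call a sample exceptional if some $s_i\le1$ or some $t_i<1.8$. This has probability at most $0.001+0.9\pi$. Any other sample gives, after projection, $a\ge1.8$ and $b=\min(s',M)>1$. Thus $\pi\le0.001+0.9\pi$, and exceptional samples have probability at most $0.01$.

Let $g(x)=\Pr(a\ge1.8,\ b\le x)$. We have $g(M)\ge0.99$ and $g(1)\le0.01$. Since $s_i=b_i+\max(w_i-a_i,-w_i)$, an index with $a_i\ge1.8$, $b_i\le x$ and $0.2\le w_i\le1.6$ has $s_i\le x-0.2$. Therefore

$$g(x-0.2)\ge1-e^{-1.4g(x)}-0.01 .$$

As $1-e^{-0.42}>0.34$, induction downward from $x=M$ gives $g(1)\ge0.3$. This contradiction shows that $S(1)\ge0.001$.

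If $S(0)\ge0.0005$, then $N$ is odd with probability $(1-e^{-2S(0)})/2>0.0004$. Otherwise some $s_i$ lies in $(0,1]$ with probability greater than $0.0004$. In both cases $\Pr(b\le1)\ge0.0004$.

When $b_i\le1$ and $w_i$ increases from $a_i/2$, the value $s_i$ passes through all of $(1,\infty)$ at unit speed. So the $s_i$ have intensity at least $0.0004$ on $(1,\infty)$. If two of them lie in $(1,x)$, then (2.2) gives $a\le2x$ and $|b|\le x$. Hence $\Phi(\mu_M)$ and $\mu_M$ have exponential tails uniformly in $M$, and the projection acts with probability tending to zero. By continuity, every weak limit point of the $\mu_M$ is a solution. ∎

The next lemma will rule out ties.

**Lemma 1.** Under any solution, $\Pr(a=y)=0$ for every $y>0$.

Proof: Let $f(x)=\Pr(a=y,\ b>x)$. Almost surely $s'+s''\ne y$ and $2w_i\ne y$ for all $i$. If (2.2) gives $a=y$, then $s'+s''>0$ and so $b=s'$. Moreover some index has $a_i=y>2w_i$, and for it $s_i=b_i-w_i$. If $b>x$, this index and all the others have $s$-value above $x$. Counting such indices in expectation gives

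$$f(x)\le e^{-S(x)}\int_0^{y/2}f(x+w)\,dw .$$

Since $f$ is nonincreasing and $S(x)\to\infty$, $f$ vanishes for large $x$. If it vanishes on $[x_0,\infty)$, the same inequality gives $f(x_0-\frac12)\le\frac12f(x_0-\frac12)$. Hence $f$ vanishes everywhere. ∎

The following section describes the problem from which (2.2) arises.

## 3. A RELAXATION OF TSP AND ITS RELATION TO MATCHING

Let $G$ be a graph, possibly infinite, with distinct positive edge lengths. An edge $e=uv$ may be put in one of four *states*. Each state has a cost $c_e$ and gives tokens to the two ends.

| State | Cost | Tokens to $u$ | Tokens to $v$ |
|---|---|---|---|
| unused | $0$ | 0 | 0 |
| single | $w_e$ | 1 | 1 |
| double toward $u$ | $2w_e$ | 2 | 0 |
| double toward $v$ | $2w_e$ | 0 | 2 |

A vertex is *served* if finitely many of its edges are used and it receives an even, positive number of tokens. A *cover* is a choice of states which serves every vertex.

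**Lemma 2.** There is a choice of states on $K_n$, of cost $L_n$, which serves every vertex except possibly vertex 1.

Proof: A shortest Eulerian multigraph has multiplicities at most two. Root one of its spanning trees at vertex 1. Direct the double edges of this tree away from the root, and direct the other double edges arbitrarily. Every vertex meets an even number of single edges. Every vertex other than 1 receives a token from the edge to its parent. ∎

We associate with $G$ a multigraph $\hat G$, whose elements are called *nodes* and *links*. It has two nodes $v',v''$ for each vertex $v$ and two nodes $e_u,e_v$ for each edge $e=uv$. The links are of two kinds.

(i) For each edge $e=uv$ an *idle* link of cost zero joins $e_u$ and $e_v$.

(ii) For each vertex $v$, take $v'$, $v''$ and both nodes of every edge at $v$. A set $Q(v)$ of links joins all pairs of these nodes, except the pair $v'v''$.

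A node of $e=uv$ which is matched by a link of $Q(v)$ is said to *deliver to* $v$. Its *price* is then $w_e/2$ if it is $e_v$, and $3w_e/2$ if it is $e_u$. All other prices are zero. The cost of a link is the sum of the prices of its ends.

A matching $M$ defines states as follows. An edge is single if its two nodes deliver to different ends, double toward $v$ if both deliver to $v$, and unused otherwise. The cost of the state is at most the sum of the two prices. Suppose that $M$ matches $v'$, $v''$ and all nodes of edges at $v$, and that finitely many of these edges are used. Then $v$ is served. Indeed $Q(v)$ matches an even number of nodes, among them $v'$, $v''$ and their two partners.

Conversely, a cover $\sigma$ defines a perfect matching $M(\sigma)$ in which the prices on each edge add up to exactly $c_e$. Unused edges take their idle links. The nodes of a single edge deliver to their own ends, and both nodes of an edge double toward $v$ deliver to $v$. Order the nodes delivering to $v$ by edge length, with $e_v$ before $e_u$. Match the first two to $v'$ and $v''$, and pair the rest consecutively.

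**Lemma 3.** Let $G$ be a spanning subgraph of $K_n$ with at most $\kappa$ vertex-disjoint cycles. Let $M$ be a matching of $\hat G$ with $D$ unmatched nodes, and let $X(M)$ be the multigraph of its single and double edges. There is a set $R$ of at most $2D+\kappa$ vertices with the following property. Given any tree of $K_n$ containing $R$, we can make $X(M)$ Eulerian by adding one or two copies of each edge of the tree.

Proof: Put the unserved vertices in $R$. There are at most $2D$ of them, and they include all vertices of odd degree. A component with $j$ vertices, all served, receives at least $2j$ tokens. It thus has at least $j$ distinct edges and contains a cycle. Add one vertex of each such component to $R$.

A tree containing $R$ meets every component. It also contains a set of edges whose odd vertices are those of $X(M)$. Add these edges once and the other tree edges twice. ∎

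## 4. OPTIMAL COVERS OF THE INFINITE TREE

Let $T$ be the Poisson weighted infinite tree with root $o$. The lengths of the edges from each vertex to its children form independent Poisson processes of rate one. Let $T_\lambda$ and $G_\lambda$ consist of the edges of length at most $\lambda$ in $T$ and in $K_n$. A random marking of $T$ is *invariant* if

$$E\sum_vF(o,v)=E\sum_vF(v,o)\tag{4.1}$$

for every nonnegative function $F$ of the unrooted marked tree and an ordered pair of vertices. We use the following standard facts [2,3,4].

(a) Let $\psi(v)$ be a measurable function of the ball of $r$ steps about $v$ in $G_\lambda$, with its lengths. Suppose $|\psi(v)|$ is at most a constant times the size of the ball. Then $n^{-1}\sum_v\psi(v)$ converges in mean to $E\psi(o)$, computed in $T_\lambda$. This holds because the balls about two given vertices converge in total variation to independent copies of the ball in $T_\lambda$, and their sizes have bounded second moments.

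(b) Any sequence of choices of states on $K_n$, seen from a uniformly random vertex, has a subsequence converging locally to an invariant marking of $T$.

(c) It suffices to check (4.1) for $F$ supported on adjacent pairs. Under an invariant marking, what holds almost surely at $o$ holds almost surely at every vertex.

(d) The conditional law of an invariant marking, given the tree and its lengths, does not depend on the position of the root. This follows by disintegrating the two equal measures in (4.1). The same is true within the component of $o$ in $T_\lambda$. Consequently two invariant markings, drawn independently given the lengths, are jointly invariant.

The *cost* of an invariant cover $\sigma$ is $\frac12E\sum_{e\ni o}c_e(\sigma)$.

Fix a solution $\mu$. For each vertex $v$ and each edge $e$ at $v$ we construct a pair $(a_{v,e},b_{v,e})$. It is to be the result of applying (2.1) and (2.2) to the triples $(w_f,a_{u,f},b_{u,f})$ of the other edges $f=uv$ at $v$.

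Since $\Phi(\mu)=\mu$, Kolmogorov's extension theorem provides these pairs when $e$ leads to the parent of $v$. The subtrees at any depth are then independent copies of the whole marked tree, independent of the lengths above them. The remaining pairs are computed outward from $o$. Seen from an edge at $o$, the construction consists of a length distributed by Lebesgue measure and two independent copies of the marked tree, one at each end. This description is symmetric in the two ends, so the marking is invariant by (c).

The pairs act as penalties. For a state of $e=uv$, let $\varphi_{v,e}$ be $a_{v,e}$, $b_{v,e}$ or $0$ according as the state gives $v$ zero, one or two tokens. Define

$$B_e=c_e+\varphi_{u,e}+\varphi_{v,e},\qquad H_v=\sum_{e=uv}\big(c_e+\varphi_{u,e}-a_{u,e}\big).$$

The second sum runs over the edges at $v$, and unused edges contribute zero to it.

**Lemma 4.** Almost surely each $B_e$ is minimized by a unique state $\sigma^*_e$. These states form an invariant cover $\sigma^*$ of cost $\tau(\mu)$. If $\Delta$ denotes the change from $\sigma^*$ to any choice of states serving $v$, then

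$$\Delta H_v\ge\Delta B_e\ge0\qquad\text{for every edge }e\text{ at }v.\tag{4.2}$$

Proof: The four values of $B_e$ have the form

$$a+\tilde a,\qquad w+b+\tilde b,\qquad 2w+a,\qquad 2w+\tilde a .$$

For almost every $w$ only the last two can tie. They can tie for the minimum only if $a=\tilde a>0$, which Lemma 1 excludes.

The edge is used when $w<\max(P,A/2)$, and is double when $w<\min(A-P,A/2)$. Integrating $w$ over each of these ranges, adding and dividing by two gives (2.3).

Now consider the term of an edge $f$ in $H_v$. Its least values when $f$ gives $v$ zero, one and two tokens are $h_f$, $h_f+s_f$ and $h_f+t_f$. Here $s_f,t_f$ are given by (2.1), and $h_f=\min(a_{u,f},2w_f)-a_{u,f}$ is zero for all but finitely many $f$. Also $t_f>0$. Fix the state of one edge $e$, and minimize the other terms subject to serving $v$. Apart from the constant $\sum_{f\ne e}h_f$, the minimum is:

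- the least sum of an even number of the $s_f$, if $e$ gives two tokens;
- the least sum of an odd number of them, if $e$ gives one token;
- the smaller of $\min t_f$ and the least sum of a positive even number of them, if $e$ gives none.

The least sum of either parity is obtained by taking the negative $s_f$ and, if necessary, adding or removing the one of least absolute value. So the second quantity minus the first is $b_{v,e}$.

If $s'+s''\le0$, the third quantity equals the first. Otherwise the first is zero and the third is $\min(s'+s'',\min t_f)$. So the third minus the first is $a_{v,e}$.

Thus the minimum of $H_v$ for a given state of $e$ is $B_e$ plus a constant. These minima are attained, since $s_f,t_f\to\infty$. A minimizer of $H_v$ among the choices serving $v$ must therefore put every edge $e$ at $v$ in state $\sigma^*_e$. Hence $\sigma^*$ serves $v$, and (4.2) follows. ∎

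**Theorem 2.** Every invariant cover of $T$ has cost at least $\tau(\mu)$. In particular $\tau(\mu)$ has the same value $\tau$ for all solutions.

Proof: Let $\sigma$ be an invariant cover of finite cost. By (d) we may take it jointly invariant with the pairs. Put $M^*=M(\sigma^*)$. The components of the symmetric difference of $M(\sigma)$ and $M^*$ are cycles and doubly infinite paths. Switching $M^*$ along one component $\alpha$ gives a perfect matching, and hence a cover $\sigma^\alpha$. Write $\Delta^\alpha$ for the change from $\sigma^*$ to $\sigma^\alpha$. Each node lies in at most one component, and a state costs no more than the prices of its nodes. Therefore

$$c_e(\sigma)-c_e(\sigma^*)\ge\sum_\alpha\Delta^\alpha c_e .\tag{4.3}$$

Let $T^\alpha$ consist of the edges having a node in $\alpha$. It is connected. It is locally finite, because each of its edges is used by $\sigma$ or $\sigma^*$. It has at most two ends: deleting finitely many edges removes finitely many nodes from $\alpha$, and all but finitely many of the remaining nodes lie on two rays.

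If $T^\alpha$ is finite, orient it toward a uniformly chosen vertex. Otherwise orient it toward a uniformly chosen end. Let $\theta_{v,e}$ be the probability that $e$ points away from $v$. Then

$$\theta_{u,e}+\theta_{v,e}=1\quad(e=uv\in T^\alpha),\qquad\sum_{e\ni v}\theta_{v,e}\le1 .$$

By (4.2), $\Delta^\alpha H_v\ge\sum_e\theta_{v,e}\Delta^\alpha B_e$. This rearranges to

$$\sum_{e=uv\in T^\alpha}\Big(\tfrac12\Delta^\alpha c_e+F^\alpha(v,u)\Big)\ge0,\tag{4.4}$$

where

$$F^\alpha(v,u)=\tfrac12(\theta_{u,e}-\theta_{v,e})\Delta^\alpha c_e+\theta_{u,e}\Delta^\alpha\varphi_{u,e}-\theta_{v,e}\Delta^\alpha\varphi_{v,e}.$$

Set $F^\alpha=0$ off $T^\alpha$ and let $F=\sum_\alpha F^\alpha$. Then $F(v,u)=-F(u,v)$.

At most two components contribute on an edge. So $|F(v,u)|$ is at most a constant times $w_e+m_{u,e}+m_{v,e}$, and it is zero unless $\sigma$ or $\sigma^*$ uses $e$. The total length of such edges at $o$ has finite mean. Also $m\le w+(m-w)^+$, and

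$$E\sum_{e=uo}(m_{u,e}-w_e)^+=\tfrac12Em^2<\infty .$$

By (4.1) the same holds with $m_{o,e}$ in place of $m_{u,e}$. Hence $\sum_u|F(o,u)|$ is integrable, and (4.1) gives $E\sum_uF(o,u)=0$.

Sum (4.4) over $\alpha$ at $v=o$, take expectations and use (4.3). The cost of $\sigma$ is then at least that of $\sigma^*$. For the last assertion, apply this to the covers obtained from two solutions. ∎

## 5. THE LIMITING LENGTH OF AN OPTIMAL TOUR

To return to $K_n$ we need two lemmas. The first shows that the repairs of Lemma 3 are cheap. Let $\mathrm{st}(R)$ be the least length of a tree of $K_n$ containing $R$, with $\mathrm{st}(\emptyset)=0$.

**Lemma 5.** For every $\varepsilon>0$ there is a $K\ge1$ such that $Z=\max_R(\mathrm{st}(R)-K|R|)$ satisfies $EZ\le\varepsilon n$ for large $n$. In particular $EL_n=O(n)$.

Proof: Fix a set $U$ of $j$ vertices and a vertex $v\notin U$. List all vertices by distance from $v$, starting with $v$. The increment from the $i$th distance to the next is exponential with mean $n/(i(n-i))$. The order of the other vertices is uniform and independent of these increments [12].

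The $i$th increment is part of $d(v,U)$ only if the first $i$ vertices avoid $U$, which has probability at most $((n-i)/(n-1))^j$. Its expected contribution is thus at most

$$(2/i)\,e^{-(i-1)(j-1)/n}.\tag{5.1}$$

Summing gives $E\,d(v,U)=O(1+\log(n/j))$.

Now take $U=\{1,\ldots,\lceil\delta n\rceil\}$. Joining each of its vertices to the nearest earlier one gives $E\,\mathrm{st}(U)=O(\delta n(1+\log(1/\delta)))$. Fix $\delta$ so that this is at most $\varepsilon n/2$. For this $U$, (5.1) decays geometrically in $i$, uniformly in large $n$, and every increment has mean at most two. So the variables $d(v,U)$ are uniformly integrable. Choose $K$ with $E(d(v,U)-K)^+\le\varepsilon/2$. The result follows from

$$\mathrm{st}(R)\le\mathrm{st}(U)+K|R|+\sum_v(d(v,U)-K)^+ .$$

Finally, doubling a spanning tree gives $L_n\le2Kn+2Z$. ∎

The second lemma imitates $M^*$ on a finite graph. Fix $\lambda$. For a link $f$ of $\hat T_\lambda$, let $y_f$ be the probability that $f\in M^*$, given the component of $T_\lambda$ to which $f$ belongs and its lengths. By (d) this does not depend on the choice of root in the component.

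**Lemma 6.** Let $0<\eta<1/2$. For each $r$ there is a rule which assigns a number $z_f$ to each link from a neighborhood of bounded radius, such that:

(i) on $\hat G_\lambda$, the vector $z$ is a convex combination of matchings;

(ii) on $\hat T_\lambda$, $z_f\to(1-2\eta)y_f$ almost surely as $r\to\infty$.

Proof: For $f\in Q(v)$, let $y^r_f$ be the conditional expectation of $y_f$ given the ball of $r$ steps about $v$. For an idle link, average the corresponding expectations at the two ends of the edge. Use the same functions on $G_\lambda$, with value zero where the ball is not a tree. On $T_\lambda$ we have $y^r_f\to y_f$ by martingale convergence.

Consider the following constraints.

- The sum over the links at any node is at most $1-\eta$.
- The sum over the links inside a connected set of $j$ nodes is at most $(j-1)/2$, for odd $j$ with $3\le j\le1/\eta$.

Start from $(1-2\eta)y^r$ and set to zero every link which occurs in a violated constraint. The result $z$ satisfies all these constraints.

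For an odd set of $j>1/\eta$ nodes, the first constraint bounds the inside sum by $(1-\eta)j/2\le(j-1)/2$. The inequality for a disconnected odd set follows by adding over its components. By Edmonds' theorem [7], nonnegativity and the node and odd set inequalities describe the convex hull of the matchings. This proves (i).

On $\hat T_\lambda$ the vector $y$ is an average of matchings, so $(1-2\eta)y$ satisfies the listed constraints strictly. Each link occurs in finitely many of them. This proves (ii). ∎

**Theorem 3.** For every solution $\mu$, $L_n/n$ converges in mean to the number $\tau(\mu)$ of (2.3).

Proof: We first show that $\liminf EL_n/n\ge\tau$. Along a subsequence attaining the lower limit, take a local limit $\sigma$ of the states in Lemma 2. By Fatou's lemma its cost is at most $\liminf EL_n/n$, so finitely many edges at $o$ are used. In $K_n$, a random vertex meets a used edge longer than $\lambda$ with probability $O(1/\lambda)$. Hence the edges of length at most $\lambda$ serve $o$ with probability $1-O(1/\lambda)$. Letting $\lambda\to\infty$ shows that $\sigma$ is a cover, and Theorem 2 applies.

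For the other direction take $z$ from Lemma 6. Let $C(z)$ be its cost. Let $D(z)$ be the sum over nodes of one minus the total of $z$ at the node. Charge the links of $Q(v)$ and the nodes $v',v'',e_v$ to the vertex $v$. The terms charged to $v$ are bounded by a multiple of one plus its degree in $G_\lambda$, uniformly in $r$. By (a), $C(z)/n$ and $D(z)/n$ converge in mean to constants.

By dominated convergence, as $r\to\infty$ these constants tend to limits which are at most

$$\tau\qquad\text{and}\qquad2\eta(2+\lambda)+2\tau/\lambda,\tag{5.2}$$

respectively. To see this, note that the links of $M^*$ in $Q(o)$ have mean total cost $\tau$, by (4.1). There are on average $2+\lambda$ nodes per vertex. A node of $\hat T_\lambda$ loses its partner in $M^*$ only if the partner belongs to a used edge longer than $\lambda$, and such edges have at most $2\tau/\lambda$ nodes per vertex.

Given $\varepsilon$, choose $K$ by Lemma 5. Then choose $\lambda$, $\eta$ and $r$, in this order, so that the two constants are at most $\tau+\varepsilon$ and $\varepsilon/K$.

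Let $\kappa$ be the largest number of vertex-disjoint cycles in $G_\lambda$. For each fixed $j$ the expected number of cycles with at most $j$ edges is bounded, so $E\kappa=o(n)$. By Lemma 3, every matching $M$ extends to an Eulerian multigraph by added edges of length at most

$$\Pi(M)=2K(2D(M)+\kappa)+2Z .$$

Thus $L_n\le C(M)+\Pi(M)$. The right side is affine in $M$, so $L_n\le C(z)+\Pi(z)$. Since $\limsup E\,\Pi(z)/n\le6\varepsilon$, we obtain

$$\limsup E(L_n/n-\tau)^+\le7\varepsilon .$$

As $\varepsilon$ is arbitrary, this and the first part prove the theorem. ∎

In the following section we use the structure of $\sigma^*$ to compare the optimal tour with its linear relaxations.

## 6. RELATION BETWEEN THE OPTIMAL TOUR AND THE N-PATH AND 1-TREE BOUNDS

An n-path [11] is a closed walk of exactly $n$ edges which visits vertex 1 only at its start and finish. Let $\mathcal C_k$ be the set of n-paths in which any two visits to the same vertex are more than $k$ steps apart. For $k=2$ these are the n-paths without oscillations. For an n-path $c$, let $d_c$ be its length. Let $n_{ci}$ count its visits to vertex $i$, with $n_{c1}=1$, and let $n_{ce}$ count its traversals of edge $e$. Consider the linear program

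$$(\mathrm{LP}_k)\qquad\text{Minimize}\quad\sum_{c\in\mathcal C_k}d_c\,\xi_c$$

$$\text{s.t.}\quad\sum_cn_{ci}\xi_c=1\quad(i=1,\ldots,n),\qquad x_e=\sum_cn_{ce}\xi_c,\qquad\xi\ge0,$$

$$\sum_{e\text{ leaving }U}x_e\ge2\quad\text{for every nonempty proper vertex set }U .$$

Its value $V_k$ is at least the n-path bound for $\mathcal C_k$ with optimal vertex penalties [11]. It is also at least the Held-Karp bound, since $x$ satisfies the degree and subtour constraints [10].

Fix $\Lambda\ge100$. An *H-tree*, in $K_n$ or in $T$, is a subtree consisting of a middle path $u,p,q,v$ and four arms of three edges each. Two arms start at $u$ and two at $v$. It has 15 edges, four leaves and twelve *inner* vertices. We require the following lengths.

- The four edges at the leaves have lengths in $(\Lambda+2,\Lambda+3)$.
- The edge $pq$ has length in $(\Lambda+1,\Lambda+2)$.
- The other ten edges have lengths in $(\Lambda,\Lambda+1)$.
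- Every other edge at an inner vertex is longer than $100\Lambda$. Such edges are called *long*.

The inner vertices form a component of the graph of edges shorter than $\Lambda+2$. So distinct H-trees have disjoint sets of inner vertices. By (a), whp $K_n$ has $(\rho+o(1))n$ H-trees, where $\rho=\rho(\Lambda)>0$.

In the *standard* states the arms are single, $up$ is double toward $p$, and $vq$ is double toward $q$. All other edges at inner vertices are unused. For each node of an edge at an inner vertex, and each end of that edge, ask whether the node delivers to that end. The *discrepancy* of a matching at the H-tree is the number of answers which differ from those for the standard states, encoded as in section 3. It is an affine function of the matching.

**Lemma 7.** Let $\Lambda$ be large enough. Given that $o$ is an inner vertex of an H-tree, the discrepancy of $M^*$ at that H-tree has mean at most $1/5$.

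Proof: For states which serve the inner vertices, let $\Psi$ be the cost of all edges at inner vertices, plus the terms $\varphi-a$ at the outer ends of the edges leaving the inner set. Then

$$\Delta\Psi=\sum\Delta H_x-\sum\Delta B_e,$$

where the sums run over the twelve inner vertices $x$ and the eleven edges $e$ joining them. Assigning distinct ends to these edges and using (4.2) shows that $\sigma^*$ minimizes $\Psi$.

The pairs at the outer ends are independent with law $\mu$. The long edges at each inner vertex form a Poisson process of rate one on $(100\Lambda,\infty)$. Put

$$Y=\sum_{\text{leaves}}m+\sum_{\text{long edges}}(m-w/2)^+ ,$$

with $m$ taken at the outer ends. Then $EY\le4Em+12Em^2$, whatever the value of $\Lambda$.

Suppose that $\sigma^*$ uses $\nu$ long edges and has cost $c$ on the 15 edges. Since $|\varphi-a|\le m$, we have $\Psi(\sigma^*)\ge c+50\Lambda\nu-Y$. The standard states have $\Psi\le16(\Lambda+3)+Y$. Therefore

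$$c+50\Lambda\nu\le16\Lambda+48+2Y.\tag{6.1}$$

If $Y\le\Lambda/4$, this gives $\nu=0$ and $c<17\Lambda$. The single edges have even degree at each inner vertex, and each inner vertex which they miss needs a double edge of its own. The possibilities are as follows.

| Single edges | Inner vertices missed | Lower bound on $c$ |
|---|---|---|
| none | 12 | $24\Lambda$ |
| two arms with a common start | 7 | $20\Lambda$ |
| middle path and one arm at each end | 4 | $17\Lambda$ |
| four arms | 2 | $16\Lambda$ |

Only the last case remains. As $pq$ is the longest middle edge, $\sigma^*$ is then standard.

If $Y>\Lambda/4$, then (6.1) gives $\nu\le1+Y/\Lambda$, and the discrepancy is at most $60+2\nu\le250Y/\Lambda$. Its mean is therefore at most $250\,EY/\Lambda$. ∎

We fix such a $\Lambda$, and with it $\rho$. Neither depends on $k$.

**Lemma 8.** Whp there is an Eulerian multigraph $X$ of length $L_n+o(n)$ which, for at least $\rho n/3$ H-trees, has the standard multiplicities on all edges at the inner vertices.

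Proof: Use the construction in the proof of Theorem 3, with $\lambda>100\Lambda$. By Lemma 7 the total discrepancy of $M^*$ is at most $\rho/5$ per vertex. Restricting $M^*$ to $\hat T_\lambda$ and multiplying by $1-2\eta$ only removes deliveries. The amount removed per vertex is at most the second quantity in (5.2), and a node is counted at no more than two H-trees. Conditioning on the component in $T_\lambda$ does not change the mean. Hence, by Lemma 6 and (a), for small $\varepsilon$ and suitable $\lambda,\eta,r$ the total discrepancy of $z$ is whp at most $\rho n/4$.

Let $\varepsilon\to0$ slowly enough, as $n$ grows, that these estimates remain valid. Given the lengths, draw a random matching $M$ with mean $z$. The variables $\Pi(M)$ and $C(M)+\Pi(M)-L_n$ are nonnegative, and by Theorem 3 and its proof they have mean $o(n)$. By Markov's inequality, whp the lengths are such that both variables are $o(n)$ with conditional probability $1-o(1)$, and the total discrepancy is at most $\rho n/2$ with conditional probability at least $1/2$.

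Choose an $M$ with all these properties and apply Lemma 3. Every edge at an inner vertex is longer than $\Lambda$, so the added edges disturb only $o(n)$ H-trees. ∎

For an H-tree, let $u_1,u_2$ be the neighbors of $u$ on the arms and $v_1,v_2$ those of $v$. Call these four vertices its *terminals*. Its *active pairs* are all pairs among $u_1,u_2,v_1,v_2,u,p,q,v$, except the four pairs $u_iv_j$. We give the active pairs values of two kinds.

An *integral pattern* consists of two disjoint paths, one from $u_1$ to $u_2$ and one from $v_1$ to $v_2$, which together contain exactly these eight vertices. Every active pair is used by some integral pattern and avoided by another.

The *fractional pattern* has value $1/2$ on the triangles $u_1uu_2$ and $v_1vv_2$, value 1 on $up$, $pq$ and $qv$, and value zero on the other active pairs.

**Lemma 9.** Fix $k$ and let $h=\lceil\rho n/4\rceil$. Whp there are $h$ H-trees, and 0-1 values for all edges which are not active pairs of these trees, with the following property. Give arbitrary integral patterns to $j\le h/50$ of the trees, where $h-j$ is even, and give the fractional pattern to the others. Then the resulting vector $x$ comes from a feasible solution of $\mathrm{LP}_k$ of value less than $L_n-h$. This solution consists of two n-paths, each of which agrees with $x$ outside the active pairs of the fractional trees.

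Proof: Take $X$ from Lemma 8 and delete $p$ and $q$ from every standard H-tree. The remaining inner vertices of these trees have degree two. Shortcutting an Euler circuit gives a cycle $C_0$ through the remaining vertices, which contains all the paths $u_1uu_2$ and $v_1vv_2$.

*Choice of the trees.* Let $J$ be the union of $C_0$ and the active pairs of all standard H-trees. Its degrees are at most nine. Call a standard H-tree *bad* if two of its terminals are joined in $J$ by a path of at most $k$ edges which avoids its own active pairs.

Each active pair stands for a path in its H-tree of length at most $5(\Lambda+2)$. Each other edge of $C_0$ stands for a piece of the Euler circuit. Let $\beta\ge5(\Lambda+2)$ be a constant. Only $O(n/\beta)$ pieces are longer than $\beta$, and only $O(10^kn/\beta)$ H-trees lie within $k$ steps of one of them in $J$.

For any other bad H-tree, two terminals are joined in $K_n$ by a walk of length at most $k\beta$ which avoids $u,p,q,v$. Then $u$ or $v$ lies on a cycle of length at most $(k+1)\beta$. The expected number of vertices on cycles of length at most $\ell$ is at most

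$$\sum_i n^i\,\frac{(\ell/n)^i}{i!}\le e^\ell .$$

Taking $\beta$ large, whp we can choose $h$ standard H-trees which are not bad and do not have vertex 1 as an inner vertex. In each of the other standard H-trees, put $p$ back next to $u$ and $q$ next to $v$. This uses only active pairs, and costs no more than the deleted double edges. Insert the $j$ integral patterns as well.

*The two n-paths.* A closed walk containing $u_1uu_2$ and $v_1vv_2$ can be modified in two ways. To *skip* the H-tree, replace these paths by the edges $u_1u_2$ and $v_1v_2$.

To *repeat* the H-tree, first remove the two paths. This leaves two walks, each from some $u_i$ to some $v_l$. Join the $u$-terminal of each walk to the $v$-terminal of the other by a path through $u,p,q,v$. The result is again one closed walk.

Divide the fractional trees into two equal groups. Form one walk by skipping the trees of the first group and repeating those of the second, one at a time. Form the other walk with the groups exchanged. Each walk has exactly $n$ edges and visits vertex 1 once. Their average visits every vertex once and has edge vector $x$. Two visits to the same vertex are separated, in both directions, by a walk in $J$ between distinct terminals of its H-tree which avoids that tree's active pairs. Since the tree is not bad, both walks belong to $\mathcal C_k$.

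*The subtour constraints.* Each corner of a half-integral triangle has exactly one other edge in the support of $x$, of value 1. If a cut separates one corner from the other two, move that corner to the other side. This removes value 1 from the cut and adds at most 1. Repeating this, we reach either a cut with a single vertex on one side, which has value 2, or a cut which splits no triangle. Contracting the triangles leaves a cycle with paths attached at both ends, all edges having value 1. Every cut of this graph has value at least 2.

*The value.* We compare with the length of $X$, using the triangle inequality. A fractional pattern saves at least

$$2(w_{up}+w_{qv})-(w_{up}+w_{pq}+w_{qv})\ge\Lambda-2 .$$

An integral pattern has six edges and adds at most $30(\Lambda+2)$. The value is therefore at most

$$L_n+o(n)-(\Lambda-2)(h-j)+30(\Lambda+2)j .$$

Since $\Lambda\ge100$ and $j\le h/50$, this is less than $L_n-h$ for large $n$. ∎

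**Theorem 4.** There is a constant $\gamma>0$ such that, for every fixed $k$, whp

$$V_k\le L_n-\gamma n .$$

In particular the Held-Karp bound and the n-path bound for $\mathcal C_k$ are whp at most $(1-\gamma/\tau+o(1))L_n$.

Proof: Take $\gamma=\rho/300$. Apply Lemma 9 with $j=0$ or $j=1$, according to the parity of $h$, and then use Theorem 3. ∎

## 7. BRANCH AND BOUND ALGORITHMS

Consider a binary enumeration tree in which each branching requires an edge in one subproblem and forbids it in the other. The edges may be selected in any way. The *bound* of a subproblem is the value of $\mathrm{LP}_k$ restricted to the n-paths which use each required edge exactly once and no forbidden edge. It is infinite if this program is infeasible. This is at least as strong as imposing $x_e=1$ or $x_e=0$ on the Held-Karp or n-path relaxation.

An algorithm which fathoms only by these bounds can prove optimality only if every leaf has bound at least $L_n$. The following theorem shows that even a weaker goal is expensive.

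**Theorem 5.** Let $\gamma$ be the constant chosen in the proof of Theorem 4, and fix $k$. Whp every such enumeration tree in which all leaves have bound at least $L_n-\gamma n$ has at least $2^{\gamma n}$ leaves.

Proof: Assume the conclusion of Lemma 9. Start at the root with all $h$ H-trees fractional, and descend as follows.

If the branching edge is an active pair of a tree which is still fractional, choose a branch by tossing a fair coin. Give that tree an integral pattern consistent with the branch. No earlier branching involved its active pairs, so the earlier conditions remain satisfied.

Otherwise the branching edge currently has value 0 or 1. Follow the branch which agrees with this value.

Suppose that a leaf is reached after $j$ tosses, with $j+1\le h/50$. If $h-j$ is odd, make one more tree integral. Both n-paths of Lemma 9 then satisfy all the conditions of the leaf. Its bound is less than $L_n-h\le L_n-\gamma n$, contrary to hypothesis.

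Every descent thus involves more than $h/50-1$ tosses. A leaf determines the outcomes of the tosses leading to it, so it is reached with probability at most $2^{1-h/50}$. There are therefore at least $2^{h/50-1}$ leaves, and $h/50-1\ge\gamma n$ for large $n$. ∎

## 8. UNIFORM LENGTHS AND REMAINING QUESTIONS

**Corollary.** Theorems 3, 4 and 5 hold for lengths uniform on $[0,n]$, with the same $\tau$ and with $\gamma/2$ in place of $\gamma$.

Proof: The lengths $\tilde w_e=n(1-e^{-w_e/n})$ are uniform on $[0,n]$ and satisfy $\tilde w_e\le w_e$. So their optimal tour length $\tilde L_n$ is at most $L_n$. They have the same local limit $T$, and the first part of the proof of Theorem 3 gives $\liminf E\tilde L_n/n\ge\tau$. Hence $E(L_n-\tilde L_n)=o(n)$. Replacing $w$ by $\tilde w$ can only decrease the value of $\mathrm{LP}_k$ and the bound of each subproblem. ∎

Formula (2.3) determines $\tau$, but we have not found a closed form or computed a numerical value. We have also not proved that the solution $\mu$ is unique. The constant $\gamma$ obtained here is very small, because H-trees are rare. Theorems 4 and 5 therefore concern large $n$ and do not predict running times on problems of the size tested in [11]. The actual size of the gap remains to be determined.
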